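# A Short Proof of Jackknife–Newton Equivalence in Distributed Maximum Likelihood

Claude

*Autonomous unpublished manuscript*

**Two Averages, One Contraction, and the 7/8 Frontier**

Working paper • January 2027 • Theoretical research note

## Abstract

Boucher and GPT-6.1 (2026) split $N$ observations among $K$ workers, average the workers' half-block jackknife estimates, and take one full-sample Newton step. They prove that the result is first-order equivalent to the centralized maximum likelihood estimator (MLE) when $K=o(N^{7/8})$. Their hypotheses are i.i.d. data, fixed dimension, a mean-square linear expansion, a bias expansion, and local Hessian regularity. This note proves the same theorem, under the same hypotheses, in two short steps. The starting value is a combination of two plain averages, each of variance $O(1/N)$, and the Newton step tolerates any error of order $o_p(N^{-1/4})$. No influence terms have to be cancelled and no jackknife remainder has to be analyzed. Consequently, the local MLEs may be replaced by any estimators whose bias on $n$ observations is $b/n+O(n^{-2})$ and whose variance is $o(n^{-1/2})$.

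**Keywords:** distributed estimation; half-sample jackknife; one-step estimator; bias–variance decomposition.

**JEL codes:** C13, C55.

**Disclosure.** The theorem is due to Boucher and GPT-6.1, and the tools used here are classical. The contribution is the simpler proof and the weaker local hypotheses that it permits.

## Contents

1. Introduction
2. Model, estimator, and hypotheses
3. Two averages and the 7/8 frontier
4. Exact checks in the exponential model
5. Higher-order extrapolation by the same argument
6. Proof accounting and limitations
7. Conclusion

Statements • References • A. Proof details for the finer remainder rate

## 1. Introduction

Averaging estimates across machines reduces their variance but leaves their common bias in place. A worker can reduce that bias by refitting on parts of its own data. The coordinator can reduce it by taking a Newton step on the full likelihood. Boucher and GPT-6.1 (2026), abbreviated BG below, show in their Theorem 4.2 that the two remedies together preserve first-order efficiency for $K=o(N^{7/8})$ workers, under the regularity conditions recalled in Section 2.

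The half-sample correction goes back to Quenouille (1949). Zhang et al. (2013) analyze distributed averaging through bias and variance, and write their subsample-corrected estimator as a combination of two averages. Huang and Huo (2019) add a global Newton step to the uncorrected average. Robinson (1988) studies the stochastic distance between Newton-type iterates and their target. It has long been known that one step needs only an $o_p(N^{-1/4})$ start; Linke (2015) gives the history and a necessity result. The two-average form and the $N^{-1/4}$ criterion used below are borrowed from this literature.

The only earlier proof of the $7/8$ theorem that I know is BG's. It splits each jackknife estimate into a linear term and a remainder built from three dependent fits. It then bounds the mean and second moment of that remainder, averages it, and cancels the linear term against that of the centralized MLE. This controls the random part of the starting discrepancy at the scale $\sqrt K/N$.

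The observation behind this note is that the cancellation is unnecessary. The term being cancelled has order $N^{-1/2}$, which is already far smaller than the Newton step requires. Once that term is left alone, the decomposition serves no purpose, and the mean and variance of a single fit are enough. Section 3 contains the complete proof and uses no result of BG. The later sections give checks and consequences.

## 2. Model, estimator, and hypotheses

### 2.1 Blocks and the Newton update

The data $X_1,\dots,X_N$ are i.i.d. with density $f(\cdot\,;\theta_0)$, where $\theta_0$ is interior to $\Theta\subseteq\mathbb R^p$ and $p$ is fixed. Write $g_N$ and $H_N$ for the gradient and Hessian of $N^{-1}\sum_i\log f(X_i;\theta)$, and $\widehat\theta_N$ for the centralized MLE.

Each of $K$ workers holds its own block of $m=N/K$ observations, with $m$ even. Worker $k$ computes the MLE $\widehat\theta_{k,m}$ of its block and the MLEs $\widehat\theta_{k,A},\widehat\theta_{k,B}$ of the block's two disjoint halves. BG's estimator $\theta^{(1)}$ is defined by

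$$
J_k=2\widehat\theta_{k,m}-\tfrac12\big(\widehat\theta_{k,A}+\widehat\theta_{k,B}\big),\qquad
\theta^{(0)}=\frac1K\sum_{k=1}^K J_k, \tag{1}
$$

$$
\theta^{(1)}=\theta^{(0)}-H_N(\theta^{(0)})^{-1}g_N(\theta^{(0)}). \tag{2}
$$

Vectors carry the Euclidean norm and matrices the operator norm. For a random vector $Y$, put $\operatorname{var}Y=\mathbb E\|Y-\mathbb EY\|^2$. This quantity is additive over independent summands.

### 2.2 Regularity conditions

These are BG's three assumptions. The symbol $\widehat\theta_n$ denotes any of the fits on $n\in\{m/2,m,N\}$ observations, and constants do not depend on the fit or on $n$.

**Assumption 2.1 (Linear expansion).** With the sum running over the fit's own observations,

$$
\widehat\theta_n-\theta_0=\frac1n\sum_i\psi(X_i)+R_n,\qquad \mathbb E\|R_n\|^2\le Cn^{-2}.
$$

The function $\psi$ is common to all fits. It has mean zero and covariance $\mathcal I(\theta_0)^{-1}$, where the Fisher information $\mathcal I(\theta_0)$ is positive definite.

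**Assumption 2.2 (Bias expansion).** For fixed vectors $b_1,b_2$, one has $\mathbb ER_n=b_1/n+b_2/n^2+O(n^{-3})$.

**Assumption 2.3 (Hessian regularity and the benchmark).** On a fixed convex neighborhood $\mathcal U$ of $\theta_0$,

$$
M_N:=\sup_{\theta\in\mathcal U}\|H_N(\theta)^{-1}\|=O_p(1),\qquad
\Lambda_N:=\sup_{u\ne v\in\mathcal U}\frac{\|H_N(u)-H_N(v)\|}{\|u-v\|}=O_p(1).
$$

With probability tending to one, $\widehat\theta_N$ is an interior maximizer with $g_N(\widehat\theta_N)=0$. Moreover, $\sqrt N(\widehat\theta_N-\theta_0)\Rightarrow\mathcal N(0,\mathcal I(\theta_0)^{-1})$.

BG also assume that $\theta^{(0)}$ and $\widehat\theta_N$ lie in $\mathcal U$ with probability tending to one. That follows from the proof below.

## 3. Two averages and the 7/8 frontier

Besides Chebyshev's inequality and Slutsky's lemma, the proof uses the mean value inequality: if $\Phi$ is differentiable with $\|D\Phi\|\le c$ along the segment from $u$ to $v$, then $\|\Phi(u)-\Phi(v)\|\le c\|u-v\|$ (Rudin, 1976, Theorem 5.19, applied along the segment).

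**Theorem 3.1 (Jackknife–Newton equivalence; BG, Theorem 4.2).** *Let Assumptions 2.1–2.3 hold, let $m=N/K$ be even, and let $K=o(N^{7/8})$. Then*

$$
\boxed{\sqrt N\big(\theta^{(1)}-\widehat\theta_N\big)\xrightarrow{p}0,}
\qquad
\sqrt N\big(\theta^{(1)}-\theta_0\big)\Rightarrow\mathcal N\big(0,\mathcal I(\theta_0)^{-1}\big).
$$

*Proof.* **Step 1: the starting error is $o_p(N^{-1/4})$.** Let $n\in\{m,m/2\}$. By Assumptions 2.1 and 2.2, each fit of size $n$ satisfies

$$
\mathbb E\widehat\theta_n=\theta_0+\frac{b_1}{n}+O(n^{-2}),\qquad
\operatorname{var}\widehat\theta_n\le\frac{2\,\mathbb E\|\psi(X_1)\|^2}{n}+\frac{2C}{n^2}=O(n^{-1}). \tag{3}
$$

Let $T_n$ be the average of all $N/n$ fits of size $n$. They use disjoint data, so $\operatorname{var}T_n=(n/N)\,O(n^{-1})=O(N^{-1})$. Chebyshev's inequality gives

$$
T_n=\theta_0+\frac{b_1}{n}+O(m^{-2})+O_p(N^{-1/2}). \tag{4}
$$

Both error terms are $o_p(N^{-1/4})$, because $m^{-2}=K^2/N^2=o(N^{-1/4})$. By (1), $\theta^{(0)}=2T_m-T_{m/2}$, and $b_1$ cancels in this combination. Thus $\theta^{(0)}=\theta_0+o_p(N^{-1/4})$. Since $\widehat\theta_N=\theta_0+O_p(N^{-1/2})$,

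$$
d:=\|\theta^{(0)}-\widehat\theta_N\|=o_p(N^{-1/4}).
$$

**Step 2: the Newton step squares it.** With probability tending to one, $M_N$ and $\Lambda_N$ are finite, $g_N(\widehat\theta_N)=0$, and the segment joining the consistent estimators $\theta^{(0)}$ and $\widehat\theta_N$ lies in $\mathcal U$. On this event, the map

$$
\Phi(\theta)=\theta-H_N(\theta^{(0)})^{-1}g_N(\theta)
$$

fixes $\widehat\theta_N$ and sends $\theta^{(0)}$ to $\theta^{(1)}$. Its derivative $H_N(\theta^{(0)})^{-1}[H_N(\theta^{(0)})-H_N(\theta)]$ has norm at most $M_N\Lambda_Nd$ on the segment. The mean value inequality gives

$$
\|\theta^{(1)}-\widehat\theta_N\|\le M_N\Lambda_N\,d^2=o_p(N^{-1/2}). \tag{5}
$$

This is the first claim. The second follows from Assumption 2.3 and Slutsky's lemma. □

Assumptions 2.1 and 2.2 entered only through the two moments in (3). The proof therefore gives more.

**Corollary 3.2 (Arbitrary local estimators).** *Let Assumption 2.3 hold, with $m$ even and $K=o(N^{7/8})$. In (1), replace the local MLEs by any estimators $\widetilde\theta_n$, each a function of its own block or half-block. Suppose that for a fixed vector $b$, uniformly over these fits,*

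$$
\mathbb E\widetilde\theta_n=\theta_0+b/n+O(n^{-2}),\qquad \operatorname{var}\widetilde\theta_n=o(n^{-1/2}).
$$

*Then both conclusions of Theorem 3.1 hold.*

*Proof.* Now $\operatorname{var}T_n=o(n^{1/2}/N)=o(N^{-1/2})$, since $n\le N$ and $n\to\infty$. The random term in (4) is therefore still $o_p(N^{-1/4})$, and the rest of the proof is unchanged. □

**Remark 3.3 (Where the random remainder went).** BG rightly warn that a small bias does not control the random part of the jackknife remainder. That part is not neglected here, because $\operatorname{var}T_n$ measures the whole fluctuation of $T_n$, linear and nonlinear together. The dependence between a block and its halves needs no treatment either. Independence is used only among fits of the same size, and $O_p$ bounds can be added under any dependence.

**Remark 3.4 (Origin of Step 2).** Inequality (5) is the classical quadratic convergence of Newton's method. Freezing the derivative in $\Phi$ is the usual device from the proof of the inverse function theorem (Rudin, 1976, Theorem 9.24).

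## 4. Exact checks in the exponential model

BG's test case shows that the coarse target of Step 1 loses nothing. Let the observations be exponential with rate $\theta_0$. The sum $S_n$ of $n>2$ observations is Gamma distributed, with

$$
\mathbb ES_n^{-1}=\frac{\theta_0}{n-1},\qquad \mathbb ES_n^{-2}=\frac{\theta_0^2}{(n-1)(n-2)}. \tag{6}
$$

Hence $\widehat\theta_n=n/S_n$ has bias $\theta_0/(n-1)$ and variance $O(1/n)$. For $m\to\infty$, the averaging in Step 1 gives

$$
T_m-\theta_0=\frac{\theta_0}{m-1}+O_p(N^{-1/2}),\qquad
\theta^{(0)}-\theta_0=-\frac{2\theta_0}{(m-1)(m-2)}+O_p(N^{-1/2}). \tag{7}
$$

The next statement is an elementary instance of the necessity phenomenon in Linke (2015, Theorem 3). The identity in its proof is BG's Equation (30).

**Proposition 4.1 (The target of Step 1 is exact).** *In the exponential model, let $x_N$ be any starting value that is positive with probability tending to one. Its Newton update is $\widehat\theta_N+o_p(N^{-1/2})$ if and only if $x_N=\theta_0+o_p(N^{-1/4})$.*

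*Proof.* Here $g_N(x)=1/x-1/\widehat\theta_N$ and $H_N(x)=-1/x^2$. The update of $x$ is therefore

$$
2x-x^2/\widehat\theta_N=\widehat\theta_N-(x-\widehat\theta_N)^2/\widehat\theta_N .
$$

Both directions follow because $\widehat\theta_N=\theta_0+O_p(N^{-1/2})$ and $\theta_0>0$. □

**Remark 4.2 (Each remaining ingredient is needed).** The proof of Theorem 3.1 uses bias cancellation, averaging, and the Newton step. Take $N=m^5$, so that $K=N^{4/5}$ is within the theorem's range. Removing any one of the three destroys equivalence in this model.

- Without bias cancellation, the start is $T_m$. By (7), its error has exact order $N^{-1/5}$, which is too large for Proposition 4.1.
- Without averaging, the start is $J_1$. The delta method, applied to the two half-block means, gives $\sqrt m(J_1-\theta_0)\Rightarrow\mathcal N(0,\theta_0^2)$. The error has order $N^{-1/10}$, again too large.
- Without the Newton step, (7) shows that $\theta^{(0)}-\widehat\theta_N$ has exact order $N^{-2/5}$, which exceeds $N^{-1/2}$.

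**Remark 4.3 (The discarded ingredient is not needed).** Let each local fit use only $s=\lceil n^{2/3}\rceil$ of its $n$ observations and return $(s-1)/S_s$. By (6), this estimator is unbiased with variance $\theta_0^2/(s-2)\sim\theta_0^2n^{-2/3}$. It cannot satisfy Assumption 2.1, which forces variance $O(1/n)$, so BG's decomposition is unavailable. Corollary 3.2 still gives equivalence for all $K=o(N^{7/8})$.

## 5. Higher-order extrapolation by the same argument

Fix $r\ge1$ and let $2^{r-1}$ divide $m$. Halve each block repeatedly, and let $T_n$ again be the average of the $N/n$ disjoint fits of size $n$. Define

$$
\theta_r^{(0)}=\sum_{j=0}^{r-1}w_jT_{m/2^j},\qquad
w_j=\prod_{\substack{0\le l<r\\ l\ne j}}\frac{2^l}{2^l-2^j}.
$$

These are the Richardson extrapolation weights of the generalized jackknife (Schucany et al., 1971). For $r=2$ they are $(2,-1)$. For $r=3$ they are BG's quarter-block weights $(8/3,-2,1/3)$.

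**Corollary 5.1 (Several bias terms and Newton steps).** *Fix $r,q\ge1$, let $2^{r-1}$ divide $m$, and let Assumption 2.3 hold. Suppose that, uniformly over the fits of sizes $n=m/2^j$ with $0\le j<r$,*

$$
\mathbb E\widehat\theta_n=\theta_0+\sum_{i=1}^{r-1}b_in^{-i}+O(n^{-r}),\qquad \operatorname{var}\widehat\theta_n=O(n^{-1}),
$$

*for fixed vectors $b_i$. If $K=o\big(N^{1-1/(2^{q+1}r)}\big)$, then $q$ Newton steps from $\theta_r^{(0)}$ produce $\widehat\theta_N+o_p(N^{-1/2})$.*

*Proof.* Lagrange interpolation gives $\sum_jw_jP(2^j)=P(0)$ for every polynomial $P$ of degree below $r$. Take $P(t)=\theta_0+\sum_{i=1}^{r-1}b_i(t/m)^i$. As in Step 1, it follows that $\theta_r^{(0)}-\widehat\theta_N=O_p(m^{-r}+N^{-1/2})$.

The inequality in (5) holds, with probability tending to one, for any consistent start, and shows that its update is again consistent. Applying it $q$ times leaves an error of $O_p(m^{-r2^q}+N^{-2^{q-1}})$. This is $o_p(N^{-1/2})$ by the condition on $K$ and because $q\ge1$. □

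The case $(r,q)=(3,1)$ contains BG's $11/12$ result. The cases $(1,1)$ and $(1,2)$ give their exponents $3/4$ and $7/8$ for the uncorrected average.

## 6. Proof accounting and limitations

Table 1 lists what each proof has to establish. The saving lies mainly in the statistical half, since both proofs rest on the same classical property of Newton's method.

**Table 1.** Steps in the two proofs. Equation numbers in the middle column are BG's.

| Task | BG | Section 3 |
|---|---|---|
| Match the linear terms of a block and its halves | (13)–(14) | Not needed |
| Bound a remainder formed from three dependent fits | $L^2$ estimate before (15) | Not needed |
| Expand the centralized MLE and cancel its linear term | After (16) | Not needed |
| Cancel the leading bias | In the jackknife remainder | In $2T_m-T_{m/2}$ |
| Bound the variance of an average | For centered remainders, (15) | For the fits themselves |
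| Square the error | Integral remainder, Lemma 4.1 | Mean value inequality |
| Check the final rate | Three terms, (20)–(21) | $o_p(N^{-1/4})^2=o_p(N^{-1/2})$ |

BG's longer argument yields a by-product that is not part of their theorem. It bounds $\theta^{(1)}-\widehat\theta_N$ by $O_p(K^4/N^4+K/N^2)$, whereas (4) and (5) give $O_p(K^4/N^4+1/N)$. Their cancellation also matters when no Newton step is taken, which is why Corollary 5.1 requires $q\ge1$. Appendix A recovers the finer bound.

As in BG, the moment and Hessian conditions are hypotheses and are not derived from conditions on the density. Nothing is claimed for growing dimension or dependent data.

## 7. Conclusion

Under BG's assumptions, the $7/8$ theorem follows from three facts. The jackknife leaves a bias of $O(m^{-2})$, averaging leaves noise of $O_p(N^{-1/2})$, and the Newton step squares their sum. The condition $K=o(N^{7/8})$ is the requirement $m^{-2}=o(N^{-1/4})$ written in terms of $K$. Efficiency comes from the global step, so the local estimators need not be efficient or asymptotically linear.

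## Statements

**Code and data.** None were used. All calculations appear in the text.

**Attribution.** The estimator, Theorem 3.1, the exponential test case, and the exponents in Section 5 are BG's. No novelty is claimed for the individual tools.

## A. Proof details for the finer remainder rate

This appendix is not used in the proof of Theorem 3.1. It restates BG's cancellation in terms of the two averages, under the hypotheses of that theorem.

Put $\bar\psi=N^{-1}\sum_{i=1}^N\psi(X_i)$. For $n\in\{m,m/2\}$, the fits of size $n$ use every observation exactly once. Hence $T_n-\theta_0-\bar\psi$ is an average of $N/n$ independent remainders $R_n$. Its mean is $b_1/n+O(m^{-2})$ and its variance is at most $C/(nN)=O(K/N^2)$.

Also $\widehat\theta_N-\theta_0-\bar\psi=R_N=O_p(1/N)$. Chebyshev's inequality and $\theta^{(0)}=2T_m-T_{m/2}$ therefore give

$$
\theta^{(0)}-\widehat\theta_N=O_p\Big(\frac{K^2}{N^2}+\frac{\sqrt K}{N}\Big).
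$$

By the inequality in (5),

$$
\theta^{(1)}-\widehat\theta_N=O_p\Big(\frac{K^4}{N^4}+\frac{K}{N^2}\Big).
$$

These are BG's Equations (12) and (20), whose additional terms $N^{-1}$ and $N^{-2}$ are absorbed because $K\ge1$.
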